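\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\title{Characterization of the Expected Convergence Rate of SGD\\ for Individual Convex Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast Stochastic Gradient Descent (SGD) can converge on one given convex problem when the step sizes may be tailored to that problem. Consider an infinitely differentiable convex objective function with a unique minimum, curvature $h\in(0,1)$, and nondegenerate gradient noise. We prove that, for every diminishing step size sequence, the expected squared distance to the minimum follows the scalar recurrence $y_{t+1}=y_t-\eta_ty_t^{1/h}+\eta_t^2$ up to constant factors, from below as well as from above. Hence the exponent $1/(2-h)$ is optimal for each such problem separately, and the optimal nonincreasing step size is unique up to constants. Curvature alone, however, does not determine what tuning can achieve: we construct finite sums in the plane, of arbitrarily small curvature, on which SGD tuned to the horizon attains the strongly convex rate up to logarithms. For Gaussian noise we bound the possible gain in terms of the dimension.
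\end{abstract}

\section{Introduction}

Consider the stochastic optimization problem
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\{F(w)=\E[f(w;\xi)]\}.
\end{equation}
Empirical risk minimization is the case in which $\xi$ is uniform over a training set. Starting from $w_0$, SGD \cite{RM} draws independent copies $\xi_t$ of $\xi$ and computes
\[
w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t).
\]

Van Dijk, Nguyen, Nguyen and Phan \cite{vD} connected the classical rates $O(1/\sqrt t)$ for convex $F$ and $O(1/t)$ for strongly convex $F$ through a parameter $h\in[0,1]$ called curvature. Curvature $h$ means that $F$ grows at least like $\|w-w_*\|^{2/h}$ near its minimum $w_*$. They derived a recurrence for the expected squared distance to $w_*$ and optimized it over the step sizes. This gives $\eta_t\sim t^{-1/(2-h)}$, squared distance $O(t^{-h/(2-h)})$, and average objective gap $O(t^{-1/(2-h)})$. They concluded that curvature corresponds one-to-one to the optimal step size and to the convergence rate.

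That conclusion needs a lower bound. Optimizing an upper bound does not exclude that other step sizes do much better on the problem at hand. Minimax lower bounds \cite{RS} do not exclude this either. They select a hard problem after the algorithm is fixed, whereas step sizes are tuned after the problem is fixed. No information-theoretic obstacle exists for a single problem, since an algorithm could simply output $w_*$. A lower bound has to use the dynamics of SGD.

In this paper we prove the correspondence for infinitely differentiable objective functions, and we show that it fails for general convex ones. To our knowledge, these are the first matching bounds between convexity and strong convexity that apply to a given objective function and to arbitrary step size sequences. Related work is discussed in supplemental material~\ref{app:related}.

The following assumptions are in force throughout.

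\begin{ass}[$L$-smooth and convex]\label{ass:smooth}
For every $\xi$, the function $f(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient. Moreover, $\E[\nabla f(w;\xi)]=\nabla F(w)$.
\end{ass}

\begin{ass}[unique minimum]\label{ass:min}
$F$ has a unique minimizer $w_*$, and $\liminf_{\|w\|\to\infty}F(w)/\|w\|^2>0$.
\end{ass}

\begin{ass}[finite $N$]\label{ass:N}
The vector $\zeta=\nabla f(w_*;\xi)$ satisfies $0<N=\E\|\zeta\|^2<\infty$.
\end{ass}

Quadratic growth at infinity is implied by positive curvature over $\R^d$ as defined in \cite{vD}. We call the noise \emph{nondegenerate} if $\E[\zeta\zeta^T]$ is positive definite. It may be discrete, asymmetric, or heavy-tailed. Step sizes are deterministic numbers in $[0,1/(2L)]$ and need not be monotone. A sequence is \emph{diminishing} if $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

\medskip
\noindent{\bf Contributions and Outline.}

1- We define the valley of a convex objective function (Sec.~\ref{sec:flavors}). Every infinitely differentiable objective function of curvature less than $1$ has a valley, and its curvature is one of $1/2,1/3,\dots$ or $0$.

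2- Our main result, Theorem~\ref{thm:main} (Sec.~\ref{sec:rate}), shows that a single scalar recurrence describes the expected squared distance up to constant factors. It holds for all sequences of small step sizes and at all times.

3- We deduce the optimal rate and the optimal step size for each infinitely differentiable problem, and we show that an error bound is necessary for a polynomial rate in distance (Theorem~\ref{thm:opt}). For step sizes that do not depend on the horizon or the starting point, the exponent cannot be improved for any nonzero noise (Theorem~\ref{thm:degenerate}).

4- Without a valley, curvature does not determine the optimal rate. For every $h\in(0,1)$ there is a finite sum of curvature $h$ on which tuned SGD has error $O(\log^8T/T)$ (Theorem~\ref{thm:example}, Sec.~\ref{sec:general}). With Gaussian noise, on the other hand, a polynomial improvement over $T^{-1/2}$ always requires positive curvature (Theorem~\ref{thm:gauss}).

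\section{Convex Optimization}\label{sec:convex}

We translate the problem so that $w_*=0$ and $F(w_*)=0$. As in \cite{vD}, convergence is measured by
\[
Y_t=\|w_t\|^2\quad\text{and}\quad E_t=F(w_t).
\]
The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend on the problem but not on the step sizes or on $t$. For $R>0$ put
\[
c_R=\inf_{\|w\|\ge R}F(w)/\|w\|^2\in(0,L/2].
\]
The stochastic gradient $g=\nabla f(w;\xi)$ satisfies $\|g-\zeta\|\le L\|w\|$, and therefore
\begin{equation}\label{eq:moment}
N/2-L^2\|w\|^2\le\E\|g\|^2\le 2N+2L^2\|w\|^2.
\end{equation}

The first inequality below is the recurrence of \cite{vD}.

\begin{lem}\label{lem:rec}
We have
\begin{equation}\label{eq:rec}
\E[Y_{t+1}]\le\E[Y_t]-\eta_t\E[E_t]+2N\eta_t^2.
\end{equation}
If $2N\eta_t\le c_RR^2$ for all $t$, then $\E[Y_t]\le\max\{Y_0,2R^2\}$. In particular, $\E[Y_t]\le\max\{Y_0,C\}$ for all step sizes. For diminishing step sizes, $\E[Y_t]\to0$.
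\end{lem}

We compare recurrences by means of the next lemma.

\begin{lem}\label{lem:compare}
Let $u_t,s_t\ge0$ satisfy
\[
u_{t+1}\le u_t-\eta_t\varphi(u_t)+C_u\eta_t^2,\qquad
s_{t+1}\ge s_t-\eta_t\psi(s_t)+c_s\eta_t^2,
\]
where $\varphi\ge0$ is nondecreasing. Let $M>0$ be such that $u_0\le Ms_0$, $C_u\le Mc_s$, and, for all $t$,
\[
\eta_t\psi(s_t)\le s_t/2\quad\text{and}\quad\varphi(Ms_t/2)\ge M\psi(s_t).
\]
Then $u_t\le Ms_t$ for all $t$.
\end{lem}

If $\varphi$ and $\psi$ are positive multiples of the same power $x^k$ with $k>1$, the last condition holds for all large $M$. Thus the coefficients of such a recurrence affect its solution only by a constant factor. Both lemmas are proved in supplemental material~\ref{app:rec}.

\section{Convex Flavors}\label{sec:flavors}

\begin{defn}[curvature]
$F$ has curvature $h\in(0,1]$ if $F(w)\ge c\|w\|^{2/h}$ for $\|w\|\le1$. We write $h(F)$ for the supremum of such $h$, with $h(F)=0$ if there is none.
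\end{defn}

This is a H\"olderian error bound. Under Assumption~\ref{ass:min} it is equivalent to $F(w)\ge c\min\{\|w\|^{2/h},\|w\|^2\}$ on $\R^d$, which is the definition in \cite{vD}.

Curvature measures how flat $F$ can be. For a lower bound we also need to know in which directions it is flat.

\begin{defn}[valley]\label{def:valley}
Let $V\neq\{0\}$ be a linear subspace with orthogonal projection $P$, and let $p>2$. We call $V$ a valley of order $p$ if there are $A_0,c>0$ and $q<p$ such that
\begin{align}
F(z)&\le A_0\|z\|^p&&\text{for } z\in V,\label{eq:V1}\\
F(w)&\ge c\|w\|^q&&\text{for } \|w\|\le1 \text{ with } \|Pw\|\le\|w\|/2.\label{eq:V2}
\end{align}
\end{defn}

It is enough to check both conditions near $0$. For example, if $F(w)=\sum_i|w_i|^{p_i}$ near $0$, with $p_i\ge2$ and $p=\max_ip_i>2$, then $F$ has curvature $2/p$ and a valley of order $p$. For infinitely differentiable objective functions, valleys exist automatically.

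\begin{lem}\label{lem:smooth}
Let $F$ be $C^\infty$ near $w_*$. Then one of the following holds.
\begin{enumerate}
\item There is an even integer $p\ge2$ such that $F$ has curvature $h(F)=2/p$, and $F(2w)\le CF(w)$ for all $w$. If $p>2$, then $F$ has a valley of order $p$.
\item $h(F)=0$, and $F$ has a valley of every integer order $p\ge3$.
\end{enumerate}
\end{lem}

This structure is known in the study of convex hypersurfaces of finite type \cite{BNW,Schulz}. A direct proof is in supplemental material~\ref{app:smooth}.

The use of a valley is explained by one inequality. For $K>1$, consider the quadratic form $\Psi(w)=K\|Pw\|^2-\|w\|^2$. Expanding the square and using convexity between $w$ and $KPw$ gives
\begin{equation}\label{eq:idea}
\E[\Psi(w-\eta g)]\ \ge\ \Psi(w)+2\eta\,[F(w)-F(KPw)]+\eta^2\,\E[\Psi(g)].
\end{equation}
The point $KPw$ lies in the valley, so the gradient lowers $\Psi$ by at most $C\eta\|w\|^p$. This is true however strongly the steep and flat directions interact. If $P\zeta$ is not almost surely zero and $K$ is large, then near $0$ the noise raises $\Psi$ by at least $c\eta^2$. So \eqref{eq:idea} resembles a reversal of \eqref{eq:rec}.

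It does not close into a recurrence, because $\Psi$ is indefinite and Jensen's inequality now points the wrong way. We resolve both problems with a bounded, rescaled version of $\Psi$.

\section{Expected Convergence Rate}\label{sec:rate}

For $k>1$ and step sizes $\eta_t\le1/(2k)$, define $y_t\in(0,1]$ by
\begin{equation}\label{eq:y}
y_0=1,\qquad y_{t+1}=y_t-\eta_ty_t^k+\eta_t^2.
\end{equation}
The following two lemmas are proved in supplemental material~\ref{app:lower}. The first is the core of the paper.

\begin{lem}\label{lem:lower}
Let $V$ be a valley of order $p=2k$ with $\E\|P\zeta\|^2>0$. There are $c,\bar\eta>0$ and a nonempty open set $\cU$, which can be placed in any given neighborhood of $w_*$, such that
\[
\Pr(Y_t\ge cy_t)\ge c
\]
for all $w_0\in\cU$, all step sizes in $[0,\bar\eta]$, and all $t\ge0$.
\end{lem}

\begin{lem}\label{lem:reach}
Let the noise be nondegenerate, and let $\cU$ be a nonempty open subset of a sufficiently small neighborhood of $w_*$. For every $w_0$ and every diminishing sequence, there are arbitrarily large $t_1$ with $\Pr(w_{t_1}\in\cU)>0$.
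\end{lem}

Together with \eqref{eq:rec}, they give our main result.

\begin{thm}\label{thm:main}
Let $F$ have curvature $h\in(0,1)$ and a valley of order $2/h$ with $\E\|P\zeta\|^2>0$. This holds whenever $F$ is $C^\infty$ near $w_*$, $h=h(F)\in(0,1)$, and the noise is nondegenerate. Define $y_t$ by \eqref{eq:y} with $k=1/h$.
\begin{enumerate}
\item There are $c,C,\bar\eta>0$ and a nonempty open set $\cU$ such that, for every $w_0\in\cU$, every step size sequence in $[0,\bar\eta]$, and every $t$,
\begin{equation}\label{eq:main}
c\,y_t\le\E[Y_t]\le C\,y_t\qquad\text{and}\qquad\E[E_t]\ge c\,y_t^{1/h}.
\end{equation}
\item Let the noise be nondegenerate. For every $w_0\in\R^d$ and every diminishing sequence, there is a $t_1$ such that \eqref{eq:main} holds for all $t\ge t_1$, with the recurrence started at $y_{t_1}=1$. Here $c$ and $C$ may depend on $w_0$ and on the sequence.
\end{enumerate}
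\end{thm}

Part 1 covers warm-up, sudden drops, cycles, and step sizes that depend on the horizon, all with the same constants. The shape of $F$, the dimension, and the noise distribution enter only through those constants and $\cU$. Some restriction on $w_0$ is unavoidable in part 1, since one could start at $w_*$ and take steps of size zero.

For example, if $\eta_t=\Theta(t^{-\nu})$ with $0<\nu<1$ and the noise is nondegenerate, then from every starting point
\begin{equation}\label{eq:poly}
\E[Y_t]=\Theta\big(t^{-\min\{\nu h,\ (1-\nu)h/(1-h)\}}\big).
\end{equation}

We can now optimize the actual error over all step sizes. Write
\[
\alpha=\frac1{2-h}\quad\text{and}\quad\beta=\frac h{2-h}=2\alpha-1.
\]

\begin{thm}\label{thm:opt}
Let $F$ be $C^\infty$ near $w_*$, let $h=h(F)$, and let the noise be nondegenerate.
\begin{enumerate}
\item Fix any $w_0$ and any diminishing sequence. If $h>0$, then
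\[
\liminf_{t\to\infty}t^\beta\,\E[Y_t]>0\quad\text{and}\quad\liminf_{t\to\infty}t^\alpha\,\E[E_t]>0.
\]
If $h=0$, then $t^\varepsilon\E[Y_t]\to\infty$ for every $\varepsilon>0$.
\item If $h>0$, there are $\bar\eta>0$ and a nonempty open set of starting points on which
\[
\inf_{\eta\in[0,\bar\eta]^T}\E[Y_T]=\Theta(T^{-\beta})\quad\text{and}\quad
\inf_{\eta\in[0,\bar\eta]^T}\E[E_T]=\Theta(T^{-\alpha}).
\]
From any starting point, the first rate is attained by a single diminishing sequence.
\item If $0<h<1$, a nonincreasing diminishing sequence attains $\E[Y_t]=O(t^{-\beta})$ if and only if $\eta_t=\Theta(t^{-\alpha})$.
\end{enumerate}
\end{thm}

Thus, on these problems, SGD with diminishing step sizes can approach $w_*$ at a polynomial rate if and only if a H\"olderian error bound holds. By Lemma~\ref{lem:smooth}, the optimal exponent $\alpha$ is then one of
\[
1,\quad 2/3,\quad 3/5,\quad 4/7,\quad\dots
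\]
In particular, any exponent above $2/3$ forces quadratic growth. The value $h\approx0.75$ suggested by one experiment in \cite{vD} cannot be the curvature of an objective function that is $C^\infty$ near its minimum.

In learning problems the noise at the minimum may be orthogonal to the valley. A single step size sequence still cannot improve the exponent.

\begin{thm}\label{thm:degenerate}
Let $F$ be $C^\infty$ near $w_*$ with $h=h(F)>0$. Assume nothing about the noise beyond Assumption~\ref{ass:N}. If one step size sequence gives $\E[E_t]=O(t^{-\gamma})$ from every starting point, with a constant that may depend on that point, then $\gamma\le1/(2-h)$.
\end{thm}

The three theorems and \eqref{eq:poly} are proved in supplemental material~\ref{app:rates}.

\section{General Convex Objective Functions}\label{sec:general}

We now drop the valley and consider additive noise, $f(w;\xi)=F(w)+\langle\xi,w\rangle$. The best error that tuning can achieve in $T$ iterations is
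\[
\cR(T)=\inf_{\eta\in[0,1/(2L)]^T}\ \sup_{\|w_0\|\le1}\E[E_T].
\]
One might expect the exponent of $\cR(T)$ to be $1/(2-h(F))$ for every convex $F$. This is false.

\begin{thm}\label{thm:example}
Let $h\in(0,1)$.
\begin{enumerate}
\item There is an even objective function on $\R^2$ with $h(F)=h$ such that, for $\xi$ uniform on $\{-1,1\}^2$,
\[
\cR(T)=O(\log^8T/T).
\]
\item For every $d\ge2$ and $\varepsilon>0$, there is an even objective function on $\R^d$ with $h(F)=h$ such that, for standard Gaussian $\xi$,
\[
\cR(T)=O(T^{-\gamma+\varepsilon}),\qquad\gamma=\min\Big\{1,\ \frac{1+(d-1)h/2}{2-h}\Big\}.
\]
\end{enumerate}
Both problems satisfy Assumptions \ref{ass:smooth}--\ref{ass:N} and have nondegenerate noise. The largest step size used tends to $0$ as $T\to\infty$.
\end{thm}

The first problem is an average of four convex functions. The step sizes first bring the iterate close to the minimum. One larger step then throws it out again. It returns along a steep direction and avoids the flat region.

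With Gaussian noise there is always some chance of landing in the flat region. This limits the gain for every convex objective function.

\begin{thm}\label{thm:gauss}
Let $\xi$ be standard Gaussian, $h=h(F)$, and $\gamma(F)=\sup\{\gamma:\cR(T)=O(T^{-\gamma})\}$. Then
\[
\frac1{2-h}\ \le\ \gamma(F)\ \le\ \frac{1+dh/2}{2-h}.
\]
In particular, $\gamma(F)>1/2$ if and only if $F$ has positive curvature.
\end{thm}

By Theorem~\ref{thm:example}, the factor $d$ in the upper bound cannot be replaced by any number smaller than $d-1$. The proofs are in supplemental material~\ref{app:general}.

\section{Conclusion}

For infinitely differentiable convex problems with curvature in $(0,1)$ and nondegenerate noise, curvature determines the expected squared distance of SGD for every diminishing step size sequence. The correspondence between curvature, step size, and rate proposed in \cite{vD} therefore holds for each of these problems. For general convex problems, step sizes tuned to the horizon can beat the predicted rate by a polynomial factor.

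Our constants depend on the problem. Theorem~\ref{thm:main} does not cover nonunique minima, objective functions that are flat on one side only, step sizes that depend on the observed gradients, or averaged iterates. We also leave open the gap between $d-1$ and $d$ in Theorems \ref{thm:example} and~\ref{thm:gauss}.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Recurrences for Convex Objective Functions}\label{app:rec}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Co-coercivity of $\nabla f(\cdot;\xi)$ gives $\|g\|^2\le2L\langle g-\zeta,w\rangle+2\|\zeta\|^2$. Since $\E\zeta=0$,
\[
\E\|w-\eta g\|^2\le\|w\|^2-2\eta(1-\eta L)\langle\nabla F(w),w\rangle+2N\eta^2.
\]
Now \eqref{eq:rec} follows from $\langle\nabla F(w),w\rangle\ge F(w)$. We also have $F(w)\ge c_R(\|w\|^2-R^2)$. So whenever $2N\eta_t\le c_RR^2$,
\[
\E[Y_{t+1}]-2R^2\le(1-c_R\eta_t)(\E[Y_t]-2R^2).
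\]
For large $R$ this applies to all step sizes. For a diminishing sequence it eventually applies with any $R>0$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Suppose $u_t\le Ms_t$. If $u_t\ge Ms_t/2$, then $\varphi(u_t)\ge M\psi(s_t)$. Otherwise $u_t\le Ms_t/2\le M(s_t-\eta_t\psi(s_t))$. In both cases
\[
u_t-\eta_t\varphi(u_t)\le M(s_t-\eta_t\psi(s_t)).
\]
Adding $C_u\eta_t^2\le Mc_s\eta_t^2$ completes the induction.
\end{proof}

We also use a form of Jensen's inequality. For $k\ge1$, the function $x^k/(1+x)^{k-1}$ is convex on $[0,\infty)$ and at most $\min\{x^k,x\}$. Hence, for a random variable $X\ge0$,
\begin{equation}\label{eq:jensen}
\E[\min\{X^k,X\}]\ge\frac{(\E X)^k}{(1+\E X)^{k-1}}.
\end{equation}

\section{Smoothness and Curvature}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For an integer $m\ge2$, let
\[
V_m=\{u:\ F(su)=O(|s|^m)\text{ as }s\to0\}.
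\]
This is a linear subspace, because $0\le2F(s(u+v))\le F(2su)+F(2sv)$. Also $V_2=\R^d$.

Let $T_u(s)=\sum_{i<m}a_i(u)s^i$ be the Taylor polynomial of $s\mapsto F(su)$. Uniformly over unit vectors $u$, we have $|F(su)-T_u(s)|\le C|s|^m$ for small $s$. Moreover, $u\in V_m$ exactly when $T_u=0$. This proves \eqref{eq:V1} for $V_m$ with $p=m$ near $0$. Away from $0$ it follows from $F(z)\le L\|z\|^2/2$.

Let $S$ be a compact set of unit vectors disjoint from $V_m$. Then $\sum_i|a_i(u)|\ge c$ on $S$. By equivalence of norms on polynomials, $\max_{0\le s\le r}|T_u(s)|$ is within constant factors of $\sum_i|a_i(u)|r^i$. By convexity, $F(ru)=\max_{0\le s\le r}F(su)$. Consequently, for $u\in S$ and small $r$,
\begin{equation}\label{eq:taylor}
F(ru)=\Theta\Big(\sum_{i<m}|a_i(u)|r^i\Big)\quad\text{and}\quad F(ru)\ge cr^{m-1}.
\end{equation}
Taking $S=\{\|u\|=1,\ \|Pu\|\le1/2\}$ shows that $V_m$ is a valley of order $m$ whenever $m\ge3$ and $V_m\ne\{0\}$.

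If no $V_m$ is trivial, we are in the second case. Otherwise let $p$ be the largest index with $V_p\ne\{0\}$. It is even because $F\ge0$. Apply \eqref{eq:taylor} with $m=p+1$ and $S$ the unit sphere. This gives curvature $2/p$, and it gives $F(2w)\le CF(w)$ near $0$. Away from $0$, $F(w)$ is comparable to $\|w\|^2$. No larger curvature is possible since $V_p\ne\{0\}$.
\end{proof}

\section{Lower Bound Recurrence}\label{app:lower}

Fix a valley $V$ of order $p=2k$ and put $Q=I-P$. Increasing $q$ weakens \eqref{eq:V2}. We may therefore assume that $l=q/2$ satisfies
\[
1<l<k\quad\text{and}\quad\kappa=\frac{k-l}{l-1}\le1.
\]

\subsection{Distance to a Cone around the Valley}

Let $\varrho(w)$ be the distance from $w$ to the cone $\{v:\|Qv\|\le2\|Pv\|\}$. The first lemma shows that SGD approaches this cone at the rate that belongs to the smaller order $q$.

\begin{lem}\label{lem:cone}
There are $R,D,c,C_U>0$ such that $U(w)=\varrho(w)^2+D(\|w\|-R)_+^2$ satisfies
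\[
\E[U(w_{t+1})]\le\E[U(w_t)]-c\eta_t(\E[U(w_t)])^l+C_U\eta_t^2
\]
whenever $\E[Y_t]\le1$. Moreover, $25U(w)\ge\|w\|^2$ if $\|Pw\|\le\|w\|/4$.
\end{lem}

\begin{proof}
Let $w$ lie outside the cone. Choose a unit vector $e\in V$ with $Pw=\|Pw\|e$. The map $v\mapsto(\|Pv\|,\|Qv\|)$ is $1$-Lipschitz, so a nearest point $\bar w$ of the cone can be found in the plane spanned by $e$ and $Qw$. This gives
\[
\varrho(w)=\frac{\|Qw\|-2\|Pw\|}{\sqrt5},\qquad
w-\bar w=\frac{\varrho(w)}{\sqrt5\,\|Qw\|}(w-z),\qquad z=Pw+2\|Qw\|e.
\]
The first formula proves the last claim. For $w$ in the cone, put $\bar w=w$.

Outside the cone we have $z\in V$, $\|z\|\le3\|w\|$, and $\|Pw\|\le\|w\|/2$. By \eqref{eq:V1} and \eqref{eq:V2}, there is an $R\le1/2$ such that $F(z)\le F(w)/2$ for $\|w\|\le2R$. Convexity then gives
\[
\langle\nabla F(w),w-\bar w\rangle\ge c\varrho(w)\|w\|^{q-1}\ge c\varrho(w)^q\qquad\text{for }\|w\|\le2R.
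\]

Both terms of $U$ are multiples of squared distances to closed sets. Therefore
\[
U(w+\Delta)\le U(w)+\langle n(w),\Delta\rangle+(1+D)\|\Delta\|^2,\qquad
n(w)=2(w-\bar w)+2D(1-R/\|w\|)_+w.
\]
For $\|w\|\le2R$ we obtain
\[
\langle\nabla F(w),n(w)\rangle\ge c\varrho(w)^q+2Dc_R(\|w\|-R)_+^2\ge cU(w)^l.
\]
Take $D=(2L+1)/c_R$. For $\|w\|\ge2R$ we then obtain
\[
\langle\nabla F(w),n(w)\rangle\ge(Dc_R-2L)\|w\|^2\ge U(w)/(1+D).
\]
So this inner product is at least $c\min\{U^l,U\}$ everywhere. Substitute $\Delta=-\eta_t\nabla f(w_t;\xi_t)$ and apply \eqref{eq:moment} and \eqref{eq:jensen}. The lemma follows with $C_U=(1+D)(2N+2L^2)$.
\end{proof}

\subsection{Function $\Phi(\cdot,\cdot)$}

Fix an odd $C^2$ function $\chi$ whose derivative equals $1$ on $[0,1/4]$, is nonincreasing on $[0,\infty)$, and vanishes on $[1/2,\infty)$. Thus $|\chi(x)|\le\min\{|x|,1/2\}$. For $K\ge32$ and $s>0$, define
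\[
x(w,s)=\frac{K\|Pw\|^2-\|w\|^2}{s+\|w\|^2},\qquad\Phi(w,s)=\chi(x(w,s)),
\]
and put
\[
A=3A_0(2K)^p,\qquad\Gamma=K\,\E\|P\zeta\|^2-N-1.
\]
The constants in this subsection may depend on $K$. Those of Lemma~\ref{lem:cone} do not.

The next lemma says that the gradient hardly lowers $\Phi$, provided that the scale $s$ shrinks at speed $As^k$.

\begin{lem}\label{lem:drift}
For all $w$ and $0<s\le1$,
\[
-\langle\nabla_w\Phi(w,s),\nabla F(w)\rangle-As^k\,\partial_s\Phi(w,s)\ \ge\ -C\big(s^{k-1+\kappa}+F(w)\big).
\]
\end{lem}

\begin{proof}
The left side vanishes unless $|x|<1/2$, so assume this. Put $z=KPw/(1+x)\in V$. Then $\|z\|\le2K\|w\|$, hence $3F(z)\le A\|w\|^p$. Differentiation gives
\[
\nabla_wx=\frac{2(1+x)(z-w)}{s+\|w\|^2},\qquad\partial_sx=-\frac{x}{s+\|w\|^2}.
\]
By convexity and $1\le2(1+x)\le3$, the left side is at least
\[
\chi'(x)\,\frac{J}{s+\|w\|^2},\qquad J=F(w)-3F(z)+As^kx.
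\]
Recall that $0\le\chi'\le1$. By \eqref{eq:V2}, there is an $R'\le1$ such that $A\|w\|^p\le F(w)/2$ whenever $\|Pw\|\le\|w\|/2$ and $\|w\|\le R'$. We distinguish three cases.

First, let $\|Pw\|>\|w\|/2$. The numerator of $x$ is at least $7\|w\|^2$. Since $x<1/2$, this implies $\|w\|^2\le s$ and then $x\ge\|w\|^2/s$. Hence $As^kx\ge A\|w\|^p$ and $J\ge0$.

Second, let $\|Pw\|\le\|w\|/2$ and $\|w\|\le R'$. Since $x\ge-\|w\|^2/s$,
\[
J\ge c\|w\|^{2l}-As^{k-1}\|w\|^2.
\]
The right side is negative only if $\|w\|^2\le Cs^{(k-1)/(l-1)}=Cs^{1+\kappa}$. Hence $J\ge-Cs^{k+\kappa}$.

Third, let $\|w\|>R'$. By smoothness, $J\ge-(6LK^2+A)\|w\|^2$. The left side is then bounded below by a constant, and $F(w)\ge c_{R'}R'^2$.
\end{proof}

Near the minimum, the noise raises $\Phi$ if $\Gamma>0$.

\begin{lem}\label{lem:noise}
There is an $\epsilon\in(0,1/4)$ such that, for all $w$, $0<s\le1$, and $\eta^2\le2\epsilon s$,
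\begin{align*}
\E[\Phi(w-\eta g,s)]\ \ge\ &\Phi(w,s)-\eta\langle\nabla_w\Phi(w,s),\nabla F(w)\rangle\\
&+\frac{\eta^2}{s}\Big(\Gamma-C\one\{\|w\|^2>2\epsilon s\}-C\|w\|^2\Big).
\end{align*}
\end{lem}

\begin{proof}
Write $\Phi(w,s)=\phi(v)$, where $v=w/\sqrt s$ and $\phi=\Phi(\cdot,1)$. The Hessian of $\phi$ is bounded and continuous, and $\nabla^2\phi(0)=2(KP-I)$. With $\tau=\eta/\sqrt s$, the expected Taylor remainder equals $\tau^2$ times
\[
\E\int_0^1(1-r)\,g^T\nabla^2\phi(v-r\tau g)\,g\,dr.
\]
By \eqref{eq:moment}, this is always at least $-C(1+\|w\|^2)$. Moreover, $\|g-\zeta\|\le L\|v\|$. By dominated convergence, the expression tends to $K\E\|P\zeta\|^2-N=\Gamma+1$ as $(v,\tau)\to0$, uniformly in $s\le1$. Choose $\epsilon$ so that it is at least $\Gamma$ when $\|v\|^2\le2\epsilon$ and $\tau^2\le2\epsilon$.
\end{proof}

Finally, $U$ controls the negative part of $\Phi$.

\begin{lem}\label{lem:point}
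For all $w$, $s>0$, and $0\le\theta<1$,
\begin{align}
\one\{\|w\|^2>\epsilon s\}&\le\frac2\epsilon\Big(\Phi(w,s)+\frac{50U(w)}s\Big),\label{eq:ind}\\
\Phi\Big(w,\frac s{1-\theta}\Big)&\ge(1-\theta)\Phi(w,s)-\theta\,\frac{25U(w)}s.\label{eq:scale}
\end{align}
\end{lem}

\begin{proof}
If $\|Pw\|\ge\|w\|/4$, then $x\ge\|w\|^2/(s+\|w\|^2)$. So $\Phi\ge0$, and $\Phi\ge\epsilon/2$ when $\|w\|^2>\epsilon s$. Otherwise $25U(w)/s\ge\|w\|^2/s\ge-\Phi$. This proves \eqref{eq:ind}. It also shows that $\Phi\ge-25U/s$ everywhere.

Replacing $s$ by $s/(1-\theta)$ multiplies $x$ by a factor in $[1-\theta,1]$. If $x\ge0$, then \eqref{eq:scale} follows from concavity of $\chi$ on $[0,\infty)$. If $x<0$, the new value is at least $\Phi=(1-\theta)\Phi+\theta\Phi$, and we use $\Phi\ge-25U/s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:core}

We construct a deterministic sequence $s_t\ge cy_t$ and show that $\E[\Phi(w_t,s_t)]$ never falls below a positive constant.

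\paragraph{Constants.}
Put $C_0=50C_U$. Choose $K\ge32$ such that
\begin{equation}\label{eq:Gamma}
\Gamma\ge C_0+5.
\end{equation}
This is the only use of $\E\|P\zeta\|^2>0$. Let $C_1$ be at least the constants $C$ in Lemmas \ref{lem:drift} and~\ref{lem:noise}, and at least $A^2\sup_{w,s}s^2|\partial_s^2\Phi|$, which is finite. Put
\[
B=C_1\max\Big\{1,\frac2{\kappa A}\Big\},\qquad C_2=\frac{4C_1}\epsilon,\qquad
a=\max\Big\{8,\frac1\epsilon,2C_2,2C_0C_2\Big\}.
\]
Next we choose $s_0\le\min\{1/2,R^2\}$ small, and finally we choose $\bar\eta$ small. The requirements on these two numbers appear below. Let
\[
\cU=\{w:\ \|Qw\|<\|Pw\|,\ \ s_0/2<\|w\|^2<s_0\}.
\]
For $w_0\in\cU$ we have $U(w_0)=0$ and $\Phi(w_0,s_0)\ge1/4$. For small $\bar\eta$, Lemma~\ref{lem:rec} gives $\E[Y_t]\le2s_0$ for all $t$.

\paragraph{The scale.}
Define $\tilde s_t$, $s_{t+1}>0$, and $\theta_t\in[0,1)$ by
\[
\tilde s_t=s_t+a\eta_t^2,\qquad s_{t+1}+A\eta_ts_{t+1}^k=\tilde s_t,\qquad\theta_t=a\eta_t^2/\tilde s_t.
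\]
Require $a\bar\eta\le As_0^k$, $2^{k+1}A\bar\eta\le1$, and $a\bar\eta^2\le1$. By induction, $s_t\le s_0$. It follows that
\begin{equation}\label{eq:sfacts}
s_{t+1}\le\tilde s_t\le2s_{t+1},\qquad\frac{\theta_t}a\le\frac{\eta_t^2}{s_{t+1}}\le\frac{2\theta_t}a\le2\epsilon.
\end{equation}
From $s_{t+1}^k\le2^k(s_t^k+(a\eta_t^2)^k)$ we also get
\[
s_{t+1}\ge s_t-2^kA\eta_ts_t^k+\tfrac a2\eta_t^2.
\]

We apply Lemma~\ref{lem:compare} twice to this inequality. Comparison with \eqref{eq:y} gives
\begin{equation}\label{eq:sy}
s_t\ge cy_t.
\end{equation}
For the comparison with Lemma~\ref{lem:cone}, take $M=2C_U/a$. Because $l<k$, the condition $c(Ms/2)^l\ge M2^kAs^k$ holds for all $s\le s_0$ if $s_0$ is small. Hence
\begin{equation}\label{eq:Us}
25\,\E[U(w_t)]\le C_0s_t/a.
\end{equation}

\paragraph{One iteration.}
Write
\[
m_t=\E[\Phi(w_t,s_t)],\qquad\tilde m_t=\E[\Phi(w_t,\tilde s_t)],\qquad\pi_t=\Pr(Y_t>\epsilon\tilde s_t).
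\]
Since $\tilde s_t=s_t/(1-\theta_t)$, Lemma~\ref{lem:point} and \eqref{eq:Us} give
\begin{equation}\label{eq:mtilde}
\tilde m_t\ge(1-\theta_t)m_t-\theta_tC_0/a,\qquad2C_1\pi_t\le C_2\tilde m_t+1.
\end{equation}
Taylor expansion in $s$ at $s_{t+1}$ gives
\[
\Phi(w_t,s_{t+1})\ge\Phi(w_t,\tilde s_t)-A\eta_ts_{t+1}^k\,\partial_s\Phi(w_t,s_{t+1})-C_1\eta_t^2.
\]
Combine this with Lemmas \ref{lem:drift} and~\ref{lem:noise} at $(w_t,s_{t+1})$, and use $\tilde s_t\le2s_{t+1}$. We obtain
\begin{equation}\label{eq:onestep}
m_{t+1}\ge\tilde m_t-C_1\eta_t\big(s_{t+1}^{k-1+\kappa}+\E[E_t]\big)-C_1\eta_t^2
+\frac{\eta_t^2}{s_{t+1}}\big(\Gamma-C_1\pi_t-2C_1s_0\big).
\end{equation}

We absorb the errors of order $\eta_t$ into
\[
e_t=B\big(s_t^\kappa+\E[Y_t]\big).
\]
For small $s_0$ we have $0\le e_t\le1/a$. Since $\kappa\le1$,
\[
\tilde s_t^\kappa-s_t^\kappa\le\theta_t\tilde s_t^\kappa,\qquad
\tilde s_t^\kappa-s_{t+1}^\kappa\ge\kappa\tilde s_t^{\kappa-1}A\eta_ts_{t+1}^k\ge\tfrac12\kappa A\eta_ts_{t+1}^{k-1+\kappa}.
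\]
Together with \eqref{eq:rec}, this shows
\[
e_t-e_{t+1}\ge C_1\eta_t\big(s_{t+1}^{k-1+\kappa}+\E[E_t]\big)-B\theta_t\tilde s_t^\kappa-2BN\eta_t^2.
\]
Add this to \eqref{eq:onestep}. Use \eqref{eq:sfacts} and $\eta_t^2=\theta_t\tilde s_t/a$, and take $s_0$ so small that
\[
aB(2s_0)^\kappa+2s_0(2BN+C_1)+4C_1s_0\le1.
\]
The result is
\begin{equation}\label{eq:key}
m_{t+1}-e_{t+1}\ \ge\ \tilde m_t-e_t+\frac{\eta_t^2}{s_{t+1}}\Gamma-\frac{\theta_t}a(1+2C_1\pi_t).
\end{equation}
So far we have not used \eqref{eq:Gamma}.

\paragraph{The invariant.}
We claim that $m_t-e_t\ge1/a$ for all $t$. This holds for $t=0$ because $m_0\ge1/4\ge2/a$. Assume it for $t$. By \eqref{eq:mtilde},
\[
\tilde m_t\ge b:=(1-\theta_t)(1/a+e_t)-\theta_tC_0/a.
\]
Note that $b\le2/a$ and $b-e_t\ge1/a-\theta_t(C_0+2)/a$. Using \eqref{eq:key}, \eqref{eq:mtilde}, and $\Gamma>0$,
\begin{align*}
m_{t+1}-e_{t+1}&\ge\Big(1-\frac{\theta_tC_2}a\Big)\tilde m_t-e_t+\frac{\theta_t}a(\Gamma-2)\\
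&\ge b-e_t+\frac{\theta_t}a(\Gamma-3)\\
&\ge\frac1a+\frac{\theta_t}a(\Gamma-C_0-5)\ \ge\ \frac1a.
\end{align*}
The second line uses $a\ge2C_2$. This proves the claim.

Finally, $\Phi(w,s)\le\min\{1/2,K\|w\|^2/s\}$. Therefore
\[
\frac1a\le m_t\le\frac1{2a}+\frac12\Pr\Big(Y_t\ge\frac{s_t}{2aK}\Big).
\]
The lemma follows from \eqref{eq:sy}. \qed

\subsection{Proof of Lemma~\ref{lem:reach}}

The vector $\zeta$ has mean zero and positive definite covariance. So $\Pr(\langle\zeta,n\rangle>0)>0$ for every unit vector $n$. By compactness, there is a $b>0$ with
\[
\Pr\big(\langle\zeta,n\rangle\ge2b,\ \|\zeta\|\le1/b\big)\ge b\qquad\text{for all unit vectors } n.
\]
Suppose that $\cU$ lies within distance $b/(3L)$ of $0$. Take a ball in $\cU$ with center $z\ne0$ and radius $\rho$. By Lemma~\ref{lem:rec}, $\Pr(\|w_t-z\|\le2\|z\|)>0$ for all large $t$.

If $\rho\le\|w_t-z\|\le2\|z\|$, then $L\|w_t\|\le b$. Choose $n$ in the direction of $w_t-z$. For large $t$, with conditional probability at least $b$,
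\[
\|w_{t+1}-z\|^2\le\|w_t-z\|^2-2\eta_tb\rho+\eta_t^2(b+1/b)^2\le\|w_t-z\|^2-\eta_tb\rho.
\]
Since $\sum_t\eta_t=\infty$, the iterates enter the ball within finitely many steps with positive probability. \qed

\section{Proofs of the Convergence Rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Curvature gives $E_t\ge c\min\{Y_t^k,Y_t\}$. By Lemma~\ref{lem:rec} and \eqref{eq:jensen},
\begin{equation}\label{eq:upper}
\E[Y_{t+1}]\le\E[Y_t]-c\eta_t(\E[Y_t])^k+2N\eta_t^2,
\end{equation}
with $c$ uniform over bounded sets of starting points. Lemma~\ref{lem:compare} gives $\E[Y_t]\le Cy_t$.

On the event $\{Y_t\ge cy_t\}$ we also have $E_t\ge cy_t^k$. So Lemma~\ref{lem:lower} gives both lower bounds of part 1. For part 2, take $t_1$ from Lemma~\ref{lem:reach} so large that all later steps are at most $\bar\eta$. Then apply Lemma~\ref{lem:lower} conditionally on $w_{t_1}\in\cU$.
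\end{proof}

\begin{proof}[Proof of \eqref{eq:poly}]
Let $s_t$ be the power of $t$ in \eqref{eq:poly}. Both $\eta_t^2$ and $s_t-s_{t+1}$ are $O(\eta_ts_t^k)$, and at least one of them has exactly this order. Thus
\[
s_{t+1}=s_t-\Theta(\eta_ts_t^k)+\eta_t^2.
\]
Apply Lemma~\ref{lem:compare} in both directions, starting at a large time.
\end{proof}

\subsection{Upper Bounds}

Inequality \eqref{eq:upper} holds for every $F$ with curvature $h=1/k\in(0,1]$. Let
\[
\eta_t=b(t+\Delta)^{-\alpha},\qquad s_t=(t+\Delta)^{-\beta},
\]
where $b=4/c$ for the constant $c$ in \eqref{eq:upper}, and $\Delta$ is large. Since $k\beta=\alpha$, $\beta+1=2\alpha$, and $\beta\le1$,
\[
s_{t+1}\ge s_t-(2/b)\eta_ts_t^k+\eta_t^2/b^2.
\]
Lemma~\ref{lem:compare} gives $\E[Y_t]=O(t^{-\beta})$, as in \cite{vD}.

For the objective gap of the last iterate we use the linear decay argument of \cite{ZG,Defazio}. Let $x_1,\dots,x_n$ be consecutive iterates with stochastic gradients $g_i$ and step sizes $\eta(n-i)/n$. Put
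\[
z_1=x_1,\qquad z_{i+1}=z_i-\eta g_i,\qquad u_i=x_i-\frac{n-i+1}nz_i.
\]
Then $u_1=0$, $u_{i+1}=(x_i+(n-i)u_i)/(n-i+1)$, and $u_{n+1}=x_n$. By convexity,
\[
F(u_{i+1})-F(u_i)\le\frac{F(x_i)-F(u_i)}{n-i+1}\le\frac1n\langle\nabla F(x_i),z_i\rangle.
\]
Take expectations and sum, using $2\eta\langle g_i,z_i\rangle=\|z_i\|^2-\|z_{i+1}\|^2+\eta^2\|g_i\|^2$. By \eqref{eq:moment} and Lemma~\ref{lem:rec}, $\E\|g_i\|^2$ is bounded. Hence
\begin{equation}\label{eq:last}
\E[F(x_n)]\le\frac{\E\|x_1\|^2}{2\eta n}+C\eta.
\end{equation}
Use the first schedule for half of the $T$ iterations, and linear decay with $\eta=\Theta(T^{-\alpha})$ for the rest. This gives $\E[E_T]=O(T^{-\alpha})$, with steps below any prescribed $\bar\eta$. Without curvature, \eqref{eq:last} gives $O(T^{-1/2})$.

\subsection{Proof of Theorem~\ref{thm:opt}}

Minimizing \eqref{eq:y} over $\eta_t$ gives $y_{t+1}\ge y_t-y_t^{2k}/4$. Since $y_t\le1$, it follows that $y_{t+1}^{1-2k}\le y_t^{1-2k}+C$. So for all step sizes,
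\begin{equation}\label{eq:ymin}
y_t\ge c(t+1)^{-1/(2k-1)}.
\end{equation}
For $0<h<1$, this and Theorem~\ref{thm:main} give the lower bounds in parts 1 and 2. For $h=0$, apply Lemmas \ref{lem:lower} and~\ref{lem:reach} and \eqref{eq:ymin} to valleys of arbitrarily large order.

For $h=1$, put $u_t=\E[Y_t]$. Expanding the square and using \eqref{eq:moment},
\[
u_{t+1}\ge u_t-3L\eta_tu_t+\tfrac N2\eta_t^2\ge u_t-Cu_t^2.
\]
Also $u_{t+1}\ge\E\|w_t-\eta_t\nabla F(w_t)\|^2\ge u_t/4$. Hence $1/u_{t+1}\le1/u_t+4C$ once $u_t>0$. Positivity holds from the start if $w_0\ne0$, and otherwise after the first positive step. Therefore $\E[E_t]\ge cu_t\ge c/t$. This case needs only $N>0$.

The upper bounds in part 2 were proved above. Sufficiency in part 3 follows from \eqref{eq:poly}.

For necessity, Theorem~\ref{thm:main} and \eqref{eq:ymin} give $y_t=\Theta(t^{-\beta})$. Sum \eqref{eq:y} over $t\le i<2t$ and use $2\eta_iy_i^k\le\eta_i^2+y_i^{2k}$:
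\[
t\eta_{2t}^2\le\sum_{i=t}^{2t-1}\eta_i^2\le2y_{2t}+\sum_{i=t}^{2t-1}y_i^{2k}=O(t^{-\beta}).
\]
Thus $\eta_t=O(t^{-\alpha})$. Next choose an integer $M$ with $y_{Mt}\le y_t/2$ for all large $t$. Then
\[
y_t/2\le\sum_{i=t}^{Mt-1}\eta_iy_i^k\le C\eta_tt^{1-\alpha}.
\]
Thus $\eta_t\ge ct^{\alpha-1-\beta}=ct^{-\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:degenerate}}

The case $h=1$ was just treated. Let $h<1$, and suppose that $\gamma>\alpha$.

We first show that the steps must be small. Fix any starting point. Since $\E[E_t]\to0$, also $\E[Y_t]\to0$. By Lemma~\ref{lem:smooth}, $\langle\nabla F(w),w\rangle\le F(2w)\le CF(w)$. So for large $t$, \eqref{eq:moment} gives
\[
\E[Y_{t+1}]-\E[Y_t]\ge-C\eta_t\E[E_t]+\tfrac N4\eta_t^2\ge\tfrac N8\eta_t^2-C(\E[E_t])^2.
\]
Summation yields $\sum_{i\ge t}\eta_i^2=O(t^{1-2\gamma})$. As $2\gamma-1>\beta$, we conclude that $\sum_t\eta_t^2t^\beta<\infty$.

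Now use the construction of Section~\ref{app:core} with $K=32$, started at a large time $t_1$ from a point of $\cU$. Inequalities \eqref{eq:sy}, \eqref{eq:mtilde}, and \eqref{eq:key} do not require \eqref{eq:Gamma}. Since $|\Phi|\le1/2$, they imply
\[
m_{t+1}-e_{t+1}\ge m_t-e_t-C\theta_t.
\]
By \eqref{eq:sy} and \eqref{eq:ymin}, $s_t\ge ct^{-\beta}$ and $\theta_t\le C\eta_t^2t^\beta$, with constants independent of $t_1$. Initially $m_{t_1}-e_{t_1}\ge1/8$. So if $t_1$ is large, $m_t\ge1/16$ for all $t\ge t_1$. As before, this gives $\E[E_t]\ge ct^{-\alpha}$.

It remains to find a starting point that reaches $\cU$. Each map $w\mapsto w-\eta_t\nabla f(w;\xi_t)$ is continuous. It is also surjective, by the contraction principle and $\eta_tL\le1/2$. For every realization of the samples, the set of $w_0$ with $w_{t_1}\in\cU$ is therefore open and nonempty, and it contains a rational point. By countability, some rational $w_0$ has $\Pr(w_{t_1}\in\cU)>0$. From this point $\E[E_t]\ge ct^{-\alpha}$, a contradiction. \qed

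\section{Proofs for General Convex Objective Functions}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:example}}

\paragraph{The objective function.}
Let $p=2/h$ and define
\[
r_1=1/4,\qquad\delta_j=r_j^{p-1},\qquad r_{j+1}=e^{-1/\delta_j}.
\]
Then $2r_{j+1}<\delta_j<r_j$. Define $H$ on $[0,\infty)$ by $H(0)=0$ and the following derivative:
\begin{itemize}
\item $H'=\delta_j$ on $[\delta_j,r_j]$;
\item $H'$ is linear on $[r_j,2r_j]$, rising from $\delta_j$ to $2r_j$;
\item $H'(s)=s$ elsewhere.
\end{itemize}
Thus $H'$ is nondecreasing and $2$-Lipschitz, and $\min\{s,s^{p-1}\}\le H'(s)\le s$.

Fix $0<\lambda<1/(8p)$. For $w=(u,v)\in\R^{d-1}\times\R$, put
\[
|w|_\lambda=(\lambda\|u\|^2+v^2)^{1/2},\qquad F(w)=\tfrac\lambda2\|u\|^2+H(|w|_\lambda).
\]
This function is even, convex, and $3$-smooth, and it satisfies Assumption~\ref{ass:min}. It has curvature $h$, and $F(0,r_j)\le r_j^p$ shows that $h(F)=h$. Its gradient is
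\[
\nabla F(w)=(\lambda(1+\mu)u,\ \mu v),\qquad\mu=H'(|w|_\lambda)/|w|_\lambda\in[0,1].
\]

\paragraph{A good event.}
Let $T$ be large, $\Lambda=\log T$, and $\sigma=\Lambda^4/\sqrt T$. Choose $j$ with $\delta_j<\sigma\le\delta_{j-1}$, and put $r=r_j$. Then
\begin{equation}\label{eq:r}
r<\sigma^{1/(p-1)}.
\end{equation}
Let $\hat w=w/\|w\|$, with $\hat0=0$. Both noise distributions are sub-Gaussian. Except with probability $O(Te^{-c\Lambda^2})$, for all $t\le T$,
\[
\|\xi_t\|\le\Lambda,\qquad\Big\|\sum_{i<t}\xi_i\Big\|\le\Lambda\sqrt T,\qquad
\Big|\sum_{i<t}\langle\xi_i,\hat w_i\rangle\Big|\le\Lambda\sqrt T.
\]
We always have $\|w_T\|\le1+\sum_{t<T}\|\xi_t\|$. By Cauchy--Schwarz, the exceptional event contributes $o(1/T)$ to $\E[E_T]$. We work on the good event. The schedule has three phases, and unused steps are set to zero.

\paragraph{Phase 1: approach.}
Let $\ell=\max\{r,\sigma\}$. Then $H'(2\ell)\ge\sigma$, so
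\[
\langle\nabla F(w),\hat w\rangle\ge\sqrt\lambda\,\sigma\qquad\text{for }\|w\|\ge2\ell/\sqrt\lambda.
\]
For $\rho=1,1/2,1/4,\dots$, as long as $\rho\ge8\ell/\sqrt\lambda$, run an epoch of $n=\lfloor T/(2\Lambda)\rfloor$ steps of size
\[
\eta=\frac\rho{\sqrt\lambda\,\sigma n}=O(\rho\Lambda^{-3}T^{-1/2}).
\]
There are at most $\Lambda$ epochs.

Suppose an epoch starts with $\|w\|\le\rho$. While $\|w_t\|\le2\rho$, each step has length $o(\rho)$. If in addition $\|w_t\|\ge\rho/4$, then
\[
\|w_{t+1}\|\le\|w_t\|-\rho/n-\eta\langle\xi_t,\hat w_t\rangle+C\eta^2\Lambda^2/\rho.
\]
The last two terms sum to $O(\rho\Lambda^{-2})$ over any interval in the epoch. Hence the iterate enters the ball of radius $\rho/4$ during the epoch, and afterwards its norm stays below $\rho/4+o(\rho)$. The epoch therefore ends with $\|w\|\le\rho/2$.

Phase 1 thus ends with $\|w\|\le8\ell/\sqrt\lambda$. If $r\le\sigma$, we stop with $E_T=O(\sigma^2)$. From now on, let $r>\sigma$. Then $\delta_{j-1}=1/\log(1/r)\ge2/\Lambda$.

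\paragraph{Phase 2: one larger step.}
Take one step of size $\Lambda^{-3}$, and call the result $(u',v')$. Its norm is at most $2\Lambda^{-2}$. Consider the event
\[
\mathcal A=\{\|u'\|\ge rT^{4\lambda}\}.
\]
For noise in $\{-1,1\}^2$, we have $\|u'\|\ge\Lambda^{-3}-Cr$. So $\mathcal A$ holds on the good event, by \eqref{eq:r} and the choice of $\lambda$. For Gaussian noise, the bound on the density gives
\[
\Pr(\mathcal A^c)\le C(rT^{4\lambda}\Lambda^3)^{d-1}.
\]

\paragraph{Phase 3: return.}
Take $n=\lfloor T/3\rfloor$ steps of size $\eta=\Lambda/(\lambda n)$. Each of $u$ and $v$ is multiplied in every step by a factor in $[0,1]$ and then receives its part of $-\eta\xi_t$. By summation by parts, the accumulated effect of the noise over any interval is at most $2\eta\Lambda\sqrt T=o(\sigma)$.

It follows that $|w_t|_\lambda<\delta_{j-1}$ throughout this phase. The factors for $u$ lie in $[1-2\lambda\eta,1-\lambda\eta]$, so $\|u_T\|\le\sigma$.

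Suppose $\mathcal A$ holds. During the first $\lceil\Lambda/\eta\rceil\le n$ steps,
\[
\|u_t\|\ge T^{-3\lambda}\|u'\|-\sigma\ge2r/\sqrt\lambda.
\]
So $2r\le|w_t|_\lambda<\delta_{j-1}$, and $\mu=1$ during these steps. They reduce $|v|$ to $o(\sigma)$, and it stays $o(\sigma)$ afterwards. Hence $E_T=O(\sigma^2)$. This proves part 1.

Now drop the assumption that $\mathcal A$ holds. On $[r,\delta_{j-1}]$ we have $H'(s)\ge s-r$. Whenever $v_t>r$, it follows that $\mu v_t\ge v_t-r$ and
\[
v_{t+1}-r\le(1-\eta)(v_t-r)-\eta\xi_{t,d},
\]
where $\xi_{t,d}$ is the last coordinate of $\xi_t$. Iterate this from just after the last time at which $v_t\le r$, or from the start of the phase if there is no such time. This gives $v_T\le r+\sigma$. Likewise $v_T\ge-r-\sigma$.

Thus $|w_T|_\lambda\le r+2\sigma$. Since $H'(s)\le\delta_j+2(s-r)_+$ and $\delta_j<\sigma$, we get $E_T\le r^p+O(\sigma^2)$. Altogether,
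\[
\E[E_T]=O\big(\sigma^2+T^{4\lambda d}\,r^{p+d-1}\big).
\]
Finally, use \eqref{eq:r} and
\[
\frac{p+d-1}{2(p-1)}=\frac{1+(d-1)h/2}{2-h},
\]
and choose $\lambda$ with $4\lambda d<\varepsilon$. This proves part 2. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

The lower bound on $\gamma(F)$ follows from the upper bounds in Section~\ref{app:rates}. For the other bound, suppose $\cR(T)=O(T^{-\gamma})$ with $\gamma>1/2$. Fix $d'>d$.

Take $z$ with $0<\|z\|\le\min\{1,1/L\}$. Put $\delta=\|\nabla F(z)\|\in(0,1]$ and $T=\lfloor\delta^{-2}\rfloor$. Start at $w_0=z$ and fix any step sizes. Let $t_0$ be the largest index with $\sum_{t_0\le t<T}\eta_t^2\ge1$, or $t_0=0$ if there is none. Write $S=\sum_{t_0\le t<T}\eta_t^2$, so that $S\le C$. By Lemma~\ref{lem:rec}, $\Pr(\|w_{t_0}-z\|\le C)\ge1/2$. If $S<1$, then $w_{t_0}=z$.

Let $\Pr'$ be the law under which $\xi_t$ has mean $-\nabla F(z)$ for $t_0\le t<T$. For these $t$,
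\[
w_{t+1}-z=[w_t-\eta_t\nabla F(w_t)]-[z-\eta_t\nabla F(z)]-\eta_t\xi_t',
\]
where $\xi_t'$ is standard Gaussian under $\Pr'$. A gradient step is nonexpansive, and $\|v+\eta\xi'\|$ is stochastically increasing in $\|v\|$. By induction, given $w_{t_0}$, the distance $\|w_T-z\|$ is stochastically at most $\|w_{t_0}-z+\sqrt S\xi'\|$. Hence, for $\rho\le1$,
\[
{\Pr}'(\|w_T-z\|\le\rho)\ge c\rho^d.
\]
Since $T\delta^2\le1$, every fixed moment of the likelihood ratio of $\Pr'$ to $\Pr$ is bounded. H\"older's inequality gives
\[
\Pr(\|w_T-z\|\le\rho)\ge c\rho^{d'}.
\]

Choose $\rho=F(z)/(2\delta)$, which is at most $\|z\|/2$. On the event above, convexity gives $E_T\ge F(z)/2$. Therefore
\[
cF(z)^{1+d'}\delta^{-d'}\le\cR(T)\le C\delta^{2\gamma}.
\]
This is the \L{}ojasiewicz inequality
\[
\|\nabla F(z)\|\ge cF(z)^\vartheta,\qquad\vartheta=\frac{1+d'}{2\gamma+d'}<1,
\]
on a ball around $0$.

The gradient flow from a point $w$ of this ball stays in the ball and converges to $0$. By the standard length estimate \cite{Bolte},
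\[
\|w\|\le\int_0^{F(w)}\frac{ds}{cs^\vartheta}=CF(w)^{1-\vartheta}.
\]
So $h(F)\ge2(1-\vartheta)$. Letting $d'\downarrow d$ gives $h\ge2(2\gamma-1)/(2\gamma+d)$, which is the claimed bound. \qed

\section{Related Works}\label{app:related}

The upper bounds in Theorems \ref{thm:main} and~\ref{thm:opt} are essentially those of \cite{vD}, combined with the last-iterate argument of \cite{ZG,Defazio}. Other upper bounds under error bounds or \L{}ojasiewicz inequalities appear in \cite{Xu,Fontaine,Fat}. As in \cite{vD}, the tightness shown in \cite{Fat} concerns the bounding recurrence. Lemma~\ref{lem:lower} concerns the iterates themselves.

In \cite{RS}, the authors prove minimax lower bounds with the exponents $\alpha$ and $\beta$. The local minimax theory of \cite{Zhu} compares an objective function with its hardest alternative. Both apply to all algorithms, but both need more than one objective function. Our proof of Theorem~\ref{thm:gauss} uses a linear tilt, as is common in that literature.

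Lower bounds for SGD itself are known for a quadratic problem with polynomial step sizes \cite{JW}, for least squares \cite{Ge}, for a constructed strongly convex problem with arbitrary diminishing step sizes \cite{NNvD}, and for constant step sizes \cite{Ding}. The case $h=1$ of our theorems is elementary and of the same kind. The recent works \cite{GS,LCW} study optimal step sizes in the worst case over smooth convex functions, and \cite{LCW} uses a fixed one-dimensional instance with a quartic minimum and Gaussian noise. In \cite{ZMM}, the authors obtain scaling limits at flat minima for constant step sizes.

For deterministic first-order methods, the close relation between error bounds and convergence rates, including necessity for linear convergence, is studied in \cite{Bolte,NNG}. Theorems \ref{thm:opt} and~\ref{thm:gauss} give stochastic converses, and Theorem~\ref{thm:example} shows their limits.

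Finally, the use of an indefinite quadratic form in \eqref{eq:idea} follows the classical Chetaev method for proving instability. Related arguments show that stochastic approximation avoids unstable points \cite{Pem}. In our setting the minimum is stable, and the form is used to bound the speed of convergence uniformly over step size sequences.

\end{document}
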